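# Optimal Two-Sided Equivariance Error Bounds for Transformation Learnable Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation learnable convolutions (TL-Conv) equip an image-to-image network with a rotation group deformed by a learned parameter $w$. Tan et al. bounded the equivariance error with respect to the parameter $\hat w$ of the data by $\tilde C\|w-\hat w\|+Ch^2$, where $h$ is the mesh size. In this work, we replace this one-sided estimate by an optimal two-sided one. Up to absolute constants and an $O(h^2)$ term, the error of every TL-Conv network lies between $\varepsilon\nu^2/(\Lambda R^2)$ and $\min\{\varepsilon\Lambda R,\nu\}$. Here $\varepsilon$ is an intrinsic mismatch between the two groups, $\Lambda$ is the Lipschitz constant of the network, $R$ is its receptive radius, and $\nu$ measures how far it is from acting pixel by pixel. ReLU TL-Conv networks attain both ends, over the whole range of these quantities. Consequently, learning the correct group is necessary as well as sufficient for the error to vanish, and a network that uniformly fits a non-pointwise equivariant target must recover the group of that target.

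## I. Introduction

Image-to-image translation seeks a mapping between two image domains that leaves the content of a scene intact. Rotation symmetry of local patterns is part of this content, and group equivariant convolutions [2], [3] preserve it by design. An oblique camera, however, conjugates the rotation group by an unknown linear map. Tan et al. [1] proposed TL-Conv to learn this map together with the filters. Their main theorem [1, Theorem 4] states that an entire ReLU network satisfies

$$\text{equivariance error}\le \tilde C\,\|w-\hat w\|+Ch^2. \tag{1}$$

The first term distinguishes (1) from earlier error analyses, but its true size has not been determined. It can be large when the two groups coincide, and $\tilde C$ contains a product of bounds over all layers. Moreover, an upper bound cannot establish the conclusion drawn in [1] that the correct transformation is *necessary* for a vanishing error. Whether fitting a task recovers $\hat w$ is explicitly left without a guarantee there.

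We address these issues with the following contributions.

1) We prove a lower bound on the equivariance error of every TL-Conv network. It follows from an inequality for arbitrary local Lipschitz operators, which limits how nearly equivariant they can be to two different groups.

2) We sharpen the upper bound. The new estimate implies (1) up to an absolute factor, and it can be smaller by an unbounded factor.

3) We construct ReLU TL-Conv networks that attain each bound. At fixed $\Lambda$ and $\nu$, the sensitivity to a wrong group grows like $R$ for the worst network and decays like $R^{-2}$ for the best one.

4) We deduce that a uniform fit to an equivariant target identifies its group, at an optimal rate.

Sec. II reviews earlier work, and Sec. III fixes the setting. Sec. IV presents the two-sided bound, Sec. V shows its optimality, and Sec. VI concludes. Complete proofs follow in the supplementary material.

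## II. Related Work

### A. Equivariance Error of Discretized Networks

Error estimates for single layers were obtained for PDO-eConv [4] and F-Conv [5]. Fu et al. [6] treated deep networks and arbitrary angles, and Xie et al. [7] extended the analysis to arbitrary-scale super-resolution. These works fix the group in advance. Tan et al. [1] added the mismatch term in (1). Their later work [8] bounds the equivariance error of an optimal restoration operator by the symmetry error of the data and the mesh size. All these estimates are upper bounds. Our treatment of discretization follows the layer-by-layer scheme of [1], [5], [6], and the order $h^2$ is theirs.

### B. Obstructions to Equivariance

Jansson et al. [9] showed that transforming CNN feature maps cannot give exact invariance to scalings or shears. The qualitative conflict between a finite receptive field and an iterated linear map is the starting point of their argument and of ours. Sergeant-Perthuis et al. [10] proved that Lipschitz operators on scalar $L^p$ fields, $p<\infty$, are pointwise if they commute with all diffeomorphisms. The cost of a misspecified symmetry has been studied at the level of risk [11], [12], and the learnability of exact symmetries in [13]. We are not aware of an earlier sharp relation between group mismatch, receptive field and equivariance error.

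Our extremal network borrows an idea from the affine invariant inf-sup filters of mathematical morphology [14] and from mean value formulas for the Monge–Ampère operator [15]. In both, one optimizes over shapes of fixed area and then restricts their diameter.

## III. Preliminaries of TL-Conv Networks

We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if also $Y\lesssim X$. Points of the plane carry the Euclidean norm, and matrices the operator norm. Norms of multi-channel quantities are maximized over the channels.

### A. Groups and Convolutions

**Transformation Group:** Let $A_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}$ and $S=\{A_{2\pi k/t}:0\le k<t\}$. For $w=[\alpha,s_x,s_y]$ and $A\in S$, set

$$D_w=A_\alpha\operatorname{diag}(s_x,s_y),\qquad g=D_wAD_w^{-1},\qquad \hat g=D_{\hat w}AD_{\hat w}^{-1}. \tag{2}$$

The matrices $g$ form the group $S_w$. All scaling factors lie in $[1/2,3/2]$, the range adopted in [1]. Hence $\det g=1$ and $\|g^{\pm1}\|\le3$. The group acts by $\pi_{A,w}[u](x)=P_Au(g^{-1}x)$. Here $P_A$ is the identity on images and the cyclic shift $(P_Ae)^B=e^{A^{-1}B}$ on feature maps.

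**Layers:** For a filter $\varphi$ and $B\in S$, let $\varphi^{(B)}(\delta)=\varphi(B^{-1}D_w^{-1}\delta)$. Write $(\psi*u)(x)=\sum_{\delta\in h\mathbb Z^2}\psi(\delta)u(x-\delta)$. The input, intermediate and output layers are

$$(\Psi r)^B=\varphi_{in}^{(B)}*r,\qquad (\Phi e)^B=\sum_{A'\in S}\varphi_{A'}^{(B)}*e^{BA'},\qquad \Upsilon e=\sum_{B\in S}\varphi_{out}^{(B)}*e^B, \tag{3}$$

with the usual additional sums for several channels. A TL-Conv network consists of $L$ such layers separated by ReLUs, and outputs an image or a feature map. Layer $l$ has $n_l$ scalar channels, counting orientations. At grid points, (3) is the digital network, and at other points it gives the latent function on which $\pi_{A,w}$ acts. Image borders are ignored.

**Conditions:** The image $r$ and every filter $\varphi$ of layer $l$ are $C^2$ and satisfy

$$\begin{gathered}|r|\le F_0,\quad|\nabla r|\le G_0,\quad\|\nabla^2r\|\le H_0,\\ |\varphi|\le F_l,\quad|\nabla\varphi|\le G_l,\quad\|\nabla^2\varphi\|\le H_l,\\ \varphi^{(B)}(\delta)=0\quad\text{for } B\in S,\ |\delta|\ge C_d/2,\end{gathered} \tag{4}$$

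where $p$ is the odd filter size and $C_d=(p+1)h$.

*Remark 1.* The support condition is written in [1] for $\varphi$ itself. It must be read for the deformed filters, as in (4), since otherwise the $p\times p$ window can truncate them and (1) fails. For example, take one layer with $t=8$, $w=\hat w=[0,\frac32,\frac32]$, $C_d=2$, and $\varphi$ equal to $h^2$ times a smooth radial function that is positive exactly on the open unit disc. The window misses a small bump at $(1.2,0)$ but contains its rotation by $\pi/4$. The error then stays away from zero as $h\to0$.

### B. The Existing Bound

With $\mathcal F=\prod_{l=1}^Ln_{l-1}p^2F_l$, the constants in (1) are

$$\begin{aligned}\tilde C&=24F_0C_d\,\mathcal F\sum_{l=1}^L\frac{G_l}{F_l},\\ C&=8\mathcal F\sum_{l=1}^L\Big(\sum_{m\le l}\frac{H_mF_0+G_mG_0}{F_m}+\sum_{m<n\le l}\frac{2G_mG_nF_0}{F_mF_n}+\frac{H_0}4\Big).\end{aligned} \tag{5}$$

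Both are nondecreasing in each $F_l$, so we take $F_l$ as small as (4) allows, and assume that no layer is identically zero. The support condition then gives $F_l\le C_dG_l$.

## IV. Two-Sided Equivariance Error Bounds

### A. Motivation: From Parameters to Groups

Two examples rule out a direct converse of (1). First, $[0,1,1]$ and $[\alpha,s,s]$ define the same group, although their distance is positive. Second, a pointwise operator commutes with every change of coordinates. A two-sided bound therefore needs a distance between groups, and a measure of how much the network uses neighboring pixels.

### B. Tool: An Intrinsic Mismatch

For $A=A_\theta\in S$, define

$$T=D_w^{-1}D_{\hat w},\qquad d=d(w,\hat w)=\log\big(\|T\|\,\|T^{-1}\|\big),\qquad \varepsilon=|\sin\theta|\,d. \tag{6}$$

The number $d$ is the classical hyperbolic distance between the shapes of two ellipses, the images of the unit disc under $D_w$ and $D_{\hat w}$.

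**Lemma 1.** *The following statements hold.*

*(a) $d\le\min\{\log9,\ 8\|w-\hat w\|\}$ and $\|g^{\pm1}-\hat g^{\pm1}\|\le11\varepsilon$.*

*(b) The matrix $D_w^{-1}\hat g^{-1}D_w$ has singular values $e^{\pm\mu}$, where $\varepsilon\le\mu\le\min\{3\varepsilon,\log9\}$.*

*(c) If $\varepsilon>0$, then $\gamma=g\hat g^{-1}$ has eigenvalues $e^{\pm\tau}$, where $\varepsilon\le\tau\le\log9$. Its spectral projections satisfy $\|\Pi_\pm\|\le18$.*

In particular, for $t\ge3$ we have $d=0$ exactly when $S_w=S_{\hat w}$. Part (c) drives the lower bound: both groups are finite, but together they generate a map that stretches one direction and compresses another.

### C. Method: Networks as Local Operators

Let $R\ge1$. We call an operator $\mathcal N$ *$(\Lambda,R)$-local* if $\mathcal N[r](x)=f(r(x+\cdot))$, where

$$|f(r)-f(r')|\le\Lambda\max_{|x|\le R}|r(x)-r'(x)| \tag{7}$$

for all continuous images. A TL-Conv network satisfies (7) with $\Lambda=\mathcal F$ and $R=\max\{1,LC_d/2\}$. Any smaller valid constants may be used.

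Let $\|r\|_*=\max\{\|r\|_\infty,\|\nabla r\|_\infty,\|\nabla^2r\|_\infty\}$. Its unit ball is the image class in (4) with $F_0=G_0=H_0=1$, and other positive values give equivalent norms. Let $\bar r$ be the constant image with value $r(0)$. We define

$$\begin{gathered}\operatorname{Err}_{A,w}(r)=\big\|\mathcal N[\pi_{A,w}[r]]-\pi_{A,w}[\mathcal N[r]]\big\|_\infty,\\ E_A(w)=\sup_r\frac{\operatorname{Err}_{A,w}(r)}{\|r\|_*},\qquad \nu=\sup_r\frac{|f(r)-f(\bar r)|}{\|r\|_*},\end{gathered} \tag{8}$$

with suprema over $C^2$ images of finite nonzero norm. In $E_A(\hat w)$, the operator stays fixed and only the tested group changes. By translation, $E_A$ is also the worst error at the central pixel, so it involves no interpolation of the output.

We call $\nu$ the *nonlocality* of $\mathcal N$. It satisfies $\nu\le2\Lambda$, and it vanishes exactly when $\mathcal N$ is pointwise.

**Theorem 1.** *For every $(\Lambda,R)$-local operator, all $w,\hat w$, and every $A\in S$,*

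$$E_A(w)+E_A(\hat w)\gtrsim\frac{\varepsilon\,\nu^2}{\Lambda R^2}. \tag{9}$$

*Moreover, every image satisfies*

$$\operatorname{Err}_{A,\hat w}(r)\le\operatorname{Err}_{A,w}(r)+\min\big\{11\varepsilon\Lambda R\|\nabla r\|_\infty,\ 18\nu\|r\|_*\big\}. \tag{10}$$

Theorem 1 assumes nothing about depth, width, activations or filters. The trade-off (9) thus applies to any architecture satisfying (7).

### D. Theory: Error of the Entire Network

**Two-Sided Bound:** Define

$$K=\mathcal F\sum_{l=1}^L\Big(\frac{F_0H_l+G_0G_l}{F_l}+H_0+\frac{lG_0}{C_d}\Big), \tag{11}$$

and let $K_1$ be its value at $F_0=G_0=H_0=1$. Our main result is the following.

**Theorem 2.** *Let $\mathcal N$ be a TL-Conv network with parameter $w$ that satisfies (4) and is $(\Lambda,R)$-local. For all $\hat w$, all $A\in S$, and every image satisfying (4),*

$$\operatorname{Err}_{A,\hat w}(r)\lesssim\min\big\{\tilde C\varepsilon,\ \Lambda RG_0\,\varepsilon,\ \nu\|r\|_*\big\}+Kh^2. \tag{12}$$

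*Furthermore, there are absolute constants $c_1,c_2>0$ such that*

$$c_1\frac{\varepsilon\,\nu^2}{\Lambda R^2}-c_2K_1h^2\ \le\ E_A(\hat w)\ \le\ c_2\min\{\varepsilon\Lambda R,\ \nu\}+c_2K_1h^2. \tag{13}$$

Since $l/C_d\le\sum_{m\le l}G_m/F_m$, we have $K\le C$. By Lemma 1(a), the first entry of the minimum in (12) therefore already gives (1) up to an absolute factor. Unlike the mismatch term of (1), it vanishes whenever the groups agree. The second entry contains no filter derivatives. It also replaces $\mathcal F$ by the end-to-end constant $\Lambda$, which can be exponentially smaller in $L$.

The subtracted term in (13) cannot be dropped. Take $t=4$, $\hat w=[0,1,1]$, and a non-pointwise network whose filters are constant near each grid point. For $w$ close to $\hat w$ the sampled filters do not change, so $E_A(\hat w)=0$ even when $d>0$.

**Necessity of the Correct Group:** The lower bound yields a precise form of the necessity asserted in [1].

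**Corollary 1.** *Let $t\ge3$, and consider a family of TL-Conv networks satisfying (4) on which $\Lambda$, $R$, $K_1$ and $1/\nu$ are bounded. Then the ratio of $\max_AE_A(\hat w)+h^2$ to $d(w,\hat w)+h^2$ is bounded above and below by positive constants. In particular, as $h\to0$, the error tends to zero if and only if $d(w,\hat w)\to0$.*

**Recovery of the Group:** In practice $w$ is trained through a task loss. The next result shows that accuracy on the task controls the learned group.

**Corollary 2.** *Let $t\ge3$, and let $\mathcal N$ be as in Theorem 2. Let $\mathcal T$ be an operator with nonlocality $\nu_{\mathcal T}>0$ that commutes with translations and with all $\pi_{A,\hat w}$. If $\|\mathcal N[r]-\mathcal T[r]\|_\infty\le\eta\|r\|_*$ for all $r$, where $\eta\le\nu_{\mathcal T}/4$, then*

$$d(w,\hat w)\lesssim\frac{\Lambda R^2}{\nu_{\mathcal T}^2}\,\big(\eta+K_1h^2\big). \tag{14}$$

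## V. Optimality Results

The two sides of (13) are far apart when $R$ is large or $\nu/\Lambda$ is small. This section shows that both occur.

**Extremal Operators:** Fix $R\ge1$ and $0<\kappa\le1$, and put $\zeta=\kappa/8100$. For a scalar image and $\rho\ge R/90$, define

$$\begin{aligned}m_r(y)&=\tfrac14\max_{0\le s\le1}|r(sy)+r(-sy)-2r(0)|,\\ Q_\rho(r)&=\min\big\{\max(m_r(y),m_r(y')):\ |y|,|y'|\le\rho,\ |\det(y,y')|=\zeta\big\}.\end{aligned}$$

The two extremal functionals are

$$f^-(r)=\int_0^1Q_{e^sR/10}(r)\,ds,\qquad f^+(r)=\tfrac12\min\Big\{\max_{|x|=R/3}|r(x)-r(0)|,\ \kappa|r(0)|\Big\}. \tag{15}$$

The quantity $Q_\rho$ searches for a cross of fixed area along which the second differences of the image are smallest. Only the limit on the length of its arms breaks invariance under area-preserving linear maps. In contrast, $f^+$ reads the image far from the center, where a wrong group displaces it most.

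**Realization by TL-Conv:** Both functionals can be approximated within the architecture of [1].

**Theorem 3.** *Fix $t$, $w$, $R\ge1$, $0<\kappa\le1$ and $\eta>0$. There are two ReLU TL-Conv networks $\mathcal N^\pm$ with parameter $w$, scalar input and output, and filters equal to $h^2$ times fixed smooth functions, with the following properties for all sufficiently small $h$. Both satisfy (4), are $(2,R)$-local, and have $\nu\asymp\kappa$ and $K_1h^2\le\eta$. Simultaneously for all $\hat w$ and $A\in S$,*

$$E_A(\hat w;\mathcal N^-)\le c_3\frac{\varepsilon\kappa^2}{R^2}+\eta,\qquad E_A(\hat w;\mathcal N^+)\ge c_4\min\{\varepsilon R,\kappa\}-\eta, \tag{16}$$

*where $c_3,c_4>0$ are absolute constants.*

Rescaling the last layer produces any $\Lambda$, and $\nu\le2\Lambda$ always holds. Theorem 3 therefore covers every triple $(\Lambda,R,\nu)$ up to constants. As functions of $\varepsilon,\Lambda,R,\nu$, neither mismatch term in (13) can be improved by more than an absolute factor. The network $\mathcal N^-$ also shows that the factor $\Lambda R^2/\nu_{\mathcal T}^2$ in (14) is optimal, as verified in Supplement D.

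## VI. Conclusion

We have determined, up to absolute constants, the smallest and largest equivariance error that a mismatched group can cause in a TL-Conv network of given Lipschitz constant, receptive radius and nonlocality. The result strengthens the bound of [1], supplies its converse, and gives a recovery guarantee for the learned group.

Several questions remain. Our lower bound concerns the worst image, and Corollary 2 assumes a uniform fit. Versions for an average loss would require a model of the image distribution. The extremal networks may be large, and we have not determined the smallest size that achieves the $R^{-2}$ rate. Like (1), our analysis does not cover strided or normalization layers.

## Supplementary Material

### A. Proof of Lemma 1

Each $D_w$ has condition number at most $3$, so $d\le\log9$. Since $\|D_w^{-1}\|\le2$,

$$d\le\|T-I\|+\|T^{-1}-I\|\le4\|D_w-D_{\hat w}\|\le8\|w-\hat w\|.$$

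As $\det T>0$, the matrix $T$ is a positive multiple of $U\operatorname{diag}(e^{d/2},e^{-d/2})U'$, where $U,U'$ are rotations. Put $J=D_wU$, which has condition number at most $3$. Planar rotations commute, so

$$g=JAJ^{-1},\qquad\hat g=J\hat AJ^{-1},\qquad\hat A=\begin{bmatrix}\cos\theta&e^d\sin\theta\\-e^{-d}\sin\theta&\cos\theta\end{bmatrix}.$$

Thus $\|g-\hat g\|\le3|\sin\theta|(e^d-1)\le11\varepsilon$. Replacing $\theta$ by $-\theta$ treats the inverses and proves (a).

The matrix in (b) is $U\hat A^{-1}U^{-1}$ and has determinant one. Computing its Frobenius norm gives $\sinh\mu=|\sin\theta|\sinh d$. Hence $\mu\le d$ and $\mu\le|\sin\theta|\sinh d\le3\varepsilon$. Convexity of $\sinh$ on $[0,\infty)$ gives $\mu\ge\varepsilon$.

For (c), we have $\det\gamma=1$ and

$$\operatorname{tr}\gamma=\operatorname{tr}(A\hat A^{-1})=2+4\sin^2\theta\,\sinh^2(d/2).$$

The eigenvalues are therefore $e^{\pm\tau}$ with $\sinh(\tau/2)=|\sin\theta|\sinh(d/2)$, and $\varepsilon\le\tau\le d$ as before. By (a), $\|\gamma-I\|\le33\varepsilon$. Consequently,

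$$\|\Pi_+\|=\frac{\|\gamma-e^{-\tau}I\|}{2\sinh\tau}\le\frac{33\varepsilon+\tau}{2\tau}\le17,\qquad\|\Pi_-\|=\|I-\Pi_+\|\le18.\qquad\blacksquare$$

### B. Proof of Theorem 1

Write $r_y=r(y+\cdot)$. Substituting $x=gy$ in (8) gives

$$\operatorname{Err}_{A,w}(r)=\sup_y\big|f(r_y\circ g^{-1})-P_Af(r_y)\big|, \tag{17}$$

and likewise for $\hat w$. We will also use $\|r\circ g^{\pm1}\|_*\le9\|r\|_*$.

**Upper bound.** By (7) and Lemma 1(a),

$$|f(r_y\circ\hat g^{-1})-f(r_y\circ g^{-1})|\le11\varepsilon\Lambda R\|\nabla r\|_\infty.$$

The two images agree at the origin. Comparing each with the constant image of value $r(y)$ bounds the same difference by $18\nu\|r\|_*$. Together with (17), this proves (10).

**Lower bound.** Put $E=E_A(w)+E_A(\hat w)$. We may assume $E<\infty$, $\varepsilon>0$ and $\nu>0$. We first show that $f$ is almost determined by the values of the image on either of two thin strips.

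**Lemma 2.** *Let $u,v$ be $C^1$ images, possibly unbounded. Suppose that their values at $0$ and their gradients are bounded by $a$, and that their gradients are $b$-Lipschitz. For $\lambda\ge1$ and $\Pi\in\{\Pi_+,\Pi_-\}$,*

$$|f(u)-f(v)|\lesssim\Lambda\sup_{|\Pi x|\le18R/\lambda}|u(x)-v(x)|+\frac E\varepsilon\big(aR\lambda+b\lambda^2\big).$$

*Proof.* Apply (17) at $y=0$ to the image $r\circ g$, once for $w$ and once for $\hat w$. This compares both $f(r)$ and $f(r\circ\gamma)$ with $P_Af(r\circ g)$, so

$$|f(r\circ\gamma)-f(r)|\le9E\|r\|_*. \tag{18}$$

By mollification and (7), inequality (18) extends to bounded images with Lipschitz gradient, with the essential supremum of the Hessian in the norm.

Let $u_k=u\circ\gamma^k$ for $k\in\mathbb Z$. Since $\gamma^k=e^{k\tau}\Pi_++e^{-k\tau}\Pi_-$, we have $\|\gamma^k\|\le36e^{|k|\tau}$. Fix a smooth cutoff $\chi$ that equals $1$ for $|x|\le9$ and $0$ for $|x|\ge10$. As $\|\gamma\|\le9$, multiplying $u_k$ by $\chi(\cdot/R)$ changes neither $f(u_k)$ nor $f(u_k\circ\gamma)$. On $|x|\le10R$,

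$$|u_k|\lesssim aRe^{|k|\tau},\qquad|\nabla u_k|\lesssim ae^{|k|\tau},\qquad\|\nabla^2u_k\|\lesssim be^{2|k|\tau}\quad\text{a.e.}$$

Because $R\ge1$, applying (18) to $\chi(\cdot/R)u_k$ yields

$$|f(u_{k+1})-f(u_k)|\lesssim E\big(aRe^{|k|\tau}+be^{2|k|\tau}\big).$$

Let $n\ge0$ be the least integer with $e^{n\tau}\ge\lambda$, so that $e^{n\tau}\le9\lambda$. Summing the geometric series and using $\varepsilon\le\tau\le\log9$ gives

$$|f(u\circ\gamma^{\pm n})-f(u)|\lesssim\frac E\varepsilon\big(aR\lambda+b\lambda^2\big).$$

The same holds for $v$. Finally, $|\Pi_\mp\gamma^{\pm n}x|\le18R/\lambda$ whenever $|x|\le R$. Hence (7) bounds $|f(u\circ\gamma^{\pm n})-f(v\circ\gamma^{\pm n})|$ by $\Lambda$ times the supremum of $|u-v|$ on the strip defined by $\Pi_\mp$. $\blacksquare$

Now fix an image $r$ and put $a=\|r\|_*$. We join $r$ to $\bar r$ in four steps, each of which is small on one of the strips. Let $\ell(x)=r(0)+\nabla r(0)\cdot x$ and $q=r-\ell$, channel by channel. Then

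$$|q|\le a\min\{2|x|,|x|^2/2\},\qquad|\nabla q|\le a\min\{2,|x|\},\qquad\|\nabla^2q\|\le a.$$

For $x\ne0$, define

$$\omega(x)=\frac{|\Pi_+x|^2}{|\Pi_+x|^2+|\Pi_-x|^2}.$$

The denominator is at least $|x|^2/2$, and $\|\Pi_\pm\|\le18$. Thus $\|\nabla^j\omega(x)\|\lesssim|x|^{-j}$ for $j=0,1,2$. Away from the origin, the product rule gives $|\nabla(\omega q)|\lesssim a\min\{1,|x|\}$ and $\|\nabla^2(\omega q)\|\lesssim a$. Extended by zero at the origin, $\omega q$ is therefore $C^1$, and its gradient is $O(a)$-Lipschitz.

Consider the images

$$v_0=r,\qquad v_1=\ell+\omega q,\qquad v_2=\ell,\qquad v_3=\ell\circ\Pi_+,\qquad v_4=\bar r.$$

At every point $x$, they satisfy

$$\begin{aligned}|v_0-v_1|&\le a|\Pi_-x|^2,&\qquad|v_1-v_2|&\le a|\Pi_+x|^2,\\ |v_2-v_3|&\le a|\Pi_-x|,&\qquad|v_3-v_4|&\le a|\Pi_+x|.\end{aligned}$$

Their values at $0$ and their gradients are $O(a)$. Let $z\ge1$. Apply Lemma 2 to the first two pairs with $b=O(a)$ and $\lambda=R\sqrt z$. The last two pairs are affine, so for them we take $b=0$ and $\lambda=Rz$. In all four cases,

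$$|f(v_i)-f(v_{i+1})|\lesssim a\Big(\frac\Lambda z+\frac{zR^2E}\varepsilon\Big).$$

Adding these estimates and taking the supremum over $r$, we obtain an absolute constant $c\ge1$ such that

$$\nu\le c\Big(\frac\Lambda z+\frac{zR^2E}\varepsilon\Big)\qquad\text{for all }z\ge1.$$

The choice $z=2c\Lambda/\nu$ is allowed because $\nu\le2\Lambda$. It gives $E\ge\varepsilon\nu^2/(4c^2\Lambda R^2)$, which is (9). $\blacksquare$

### C. Proofs of Theorem 2 and Its Corollaries

We first prove that

$$\operatorname{Err}_{A,\hat w}(r)\lesssim\tilde C\varepsilon+Kh^2. \tag{19}$$

ReLU features need not be twice differentiable. We therefore prove (19), with a uniform constant, for every smooth convex activation $\sigma$ with $\sigma(0)=0$ and $0\le\sigma'\le1$. This suffices, because the activations $\frac12(z+\sqrt{z^2+j^{-2}}-j^{-1})$ converge uniformly to ReLU as $j\to\infty$.

**Step 1: Regularity of the features.** Define

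$$V(u)=\sup_{x\in\mathbb R^2,\ |y|\le3}\int_0^{C_d}\Big|\frac{d^2}{ds^2}u(x+sy)\Big|\,ds.$$

For a $C^2$ function $v$ on an interval, integration by parts gives

$$\int\sigma''(v)(v')^2=\big[(\sigma'(v)-1)v'\big]+\int(1-\sigma'(v))v''.$$

Since $|(\sigma\circ v)''|\le\sigma'(v)|v''|+\sigma''(v)(v')^2$, it follows that $\int|(\sigma\circ v)''|\le\int|v''|+2\sup|v'|$. Hence $V(\sigma\circ u)\le V(u)+6\|\nabla u\|_\infty$.

The linear part of layer $l$ multiplies each of $\|u\|_\infty$, $\|\nabla u\|_\infty$ and $V(u)$ by at most $n_{l-1}p^2F_l$. Put $\mathcal F_l=\prod_{m\le l}n_{m-1}p^2F_m$. By induction, the features $u_l$ after layer $l$ satisfy

$$\|u_l\|_\infty\le\mathcal F_lF_0,\qquad\|\nabla u_l\|_\infty\le\mathcal F_lG_0,\qquad V(u_l)\le\mathcal F_l(9C_dH_0+6lG_0). \tag{20}$$

**Step 2: A single layer.** Let $\mathcal L_l$ be the linear part of layer $l$. From (3) and the identity $\varphi^{(A^{-1}B)}(\delta)=\varphi^{(B)}(g\delta)$, each channel of $(\mathcal L_l\pi_{A,\hat w}-\pi_{A,\hat w}\mathcal L_l)u_{l-1}$ at $x=\hat gy$ is a sum of $n_{l-1}$ terms of the form

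$$\sum_{\delta\in h\mathbb Z^2}\psi(\delta)u(y-\hat g^{-1}\delta)-\sum_{\delta\in h\mathbb Z^2}\psi(g\delta)u(y-\delta). \tag{21}$$

Here $u$ is a channel of $u_{l-1}$. Both $\psi$ and $\psi\circ g$ are deformed filters. They vanish for $|\delta|\ge C_d/2$, and their values, gradients and Hessians are bounded by $F_l$, $2G_l$ and $4H_l$.

For a compactly supported $C^2$ function $k$ on the line, the trapezoidal rule gives $|h\sum_jk(jh)-\int k|\le\frac{h^2}8\int|k''|$. Apply this in each coordinate to either summand $k(\delta)$ in (21). Taking the supremum over lines parallel to the axes, we get

$$\begin{aligned}\Big|\sum_\delta k(\delta)-h^{-2}\!\int k\Big|&\le\frac{C_d}4\sup_{\text{lines}}\int|k''|\\ &\lesssim C_d^2\Big(H_l\|u\|_\infty+G_l\|\nabla u\|_\infty+\frac{F_lV(u)}{C_d}\Big).\end{aligned}$$

Since $\det\hat g=1$, the two normalized integrals differ by

$$h^{-2}\Big|\int\big(\psi(\hat g\delta)-\psi(g\delta)\big)u(y-\delta)\,d\delta\Big|\lesssim h^{-2}C_d^3G_l\,\varepsilon\,\|u\|_\infty.$$

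Here we used Lemma 1(a) and the fact that the integrand vanishes for $|\delta|\ge3C_d/2$. Combining these estimates with (20) and $C_d\le2ph$ gives

$$\begin{aligned}&\|(\mathcal L_l\pi_{A,\hat w}-\pi_{A,\hat w}\mathcal L_l)u_{l-1}\|_\infty\\ &\qquad\lesssim\mathcal F_l\Big[\varepsilon\frac{F_0C_dG_l}{F_l}+h^2\Big(\frac{F_0H_l+G_0G_l}{F_l}+H_0+\frac{lG_0}{C_d}\Big)\Big].\end{aligned}$$

**Step 3: The entire network.** The activation is $1$-Lipschitz and commutes with $\pi_{A,\hat w}$. The error created in layer $l$ is thus multiplied by at most $\mathcal F/\mathcal F_l$ in the later layers. Summing over $l$ proves (19).

Taking $\hat w=w$ in (19) gives $\operatorname{Err}_{A,w}(r)\lesssim Kh^2$. As $K$ is linear in $(F_0,G_0,H_0)$, also $E_A(w)\lesssim K_1h^2$. Now (19) and (10) give (12), and hence the upper bound in (13). The lower bound follows from (9). $\blacksquare$

**Proof of the corollaries.** For $t\ge3$, some $A\in S$ has $|\sin\theta|\ge\sqrt3/2$. Thus $\frac{\sqrt3}2d\le\max_A\varepsilon\le d$, and Corollary 1 follows from (13).

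Under the assumptions of Corollary 2, comparison with $\mathcal T$ gives

$$\operatorname{Err}_{A,\hat w}(r)\le\eta\|r\circ\hat g^{-1}\|_*+\eta\|r\|_*\le10\eta\|r\|_*,$$

and $\nu\ge\nu_{\mathcal T}-2\eta\ge\nu_{\mathcal T}/2$. Inserting both estimates into the lower bound in (13) proves (14). $\blacksquare$

### D. Proof of Theorem 3

Both functionals in (15) are rotation invariant and vanish on constant images. They depend only on the image on $|x|\le R/3$, and are $1$-Lipschitz in the supremum norm. In Steps 1 and 2, $M$ is any matrix with determinant one and singular values $e^{\pm\mu}$, where $0\le\mu\le\log9$.

**Step 1: The functional $f^-$.** Put $\rho_1=R/90$, so that $\zeta\le\rho_1^2$. The function $m_r$ is nondecreasing along rays and satisfies $m_r(y)\le\|r\|_*|y|^2/4$. The function $\rho\mapsto Q_\rho(r)$ is nonincreasing. We claim that

$$0\le Q_{\rho_1}(r)-Q_\rho(r)\le\|r\|_*\,\zeta^2/\rho_1^2\qquad\text{for }\rho\ge\rho_1. \tag{22}$$

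Let $(y,y')$ attain $Q_\rho(r)$. If both vectors have length at most $\rho_1$, the claim is immediate. Otherwise, say $|y|>\rho_1$. Shorten $y$ to length $\rho_1$, and replace $y'$ by a vector perpendicular to $y$ of length $\zeta/\rho_1\le\rho_1$. The new pair is admissible for $Q_{\rho_1}$. The value of $m_r$ on the first vector has not increased, and on the second it is at most $\|r\|_*\zeta^2/\rho_1^2$. This proves (22).

The map $M$ preserves determinants, and $m_{r\circ M}(y)=m_r(My)$. For $\rho\ge R/10$, both $Q_\rho(r\circ M)$ and $Q_\rho(r)$ therefore lie between $Q_{\rho e^\mu}(r)$ and $Q_{\rho e^{-\mu}}(r)$. Writing $\phi(s)=Q_{e^sR/10}(r)$ and using (22), we obtain

$$\begin{aligned}|f^-(r\circ M)-f^-(r)|&\le\int_0^1\big(\phi(s-\mu)-\phi(s+\mu)\big)\,ds\\ &=\int_{-\mu}^{\mu}\big(\phi(s)-\phi(s+1)\big)\,ds\ \lesssim\ \frac{\mu\kappa^2}{R^2}\|r\|_*.\end{aligned} \tag{23}$$

Two perpendicular vectors of length $\sqrt\zeta$ show that $f^-(r)\le\zeta\|r\|_*/4$. Conversely, every admissible pair contains a vector of length at least $\sqrt\zeta$. For $r(x)=e^{-|x|^2}$, this gives $f^-(r)\ge(1-e^{-\zeta})/2\ge\zeta/4$. Hence the nonlocality of $f^-$ is of order $\kappa$.

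**Step 2: The functional $f^+$.** Fix a smooth function $\xi$ supported in $(-\frac14,\frac14)$ with $\xi(s)=s$ for $|s|\le\frac18$. Let $r_0(x)=1+\xi(|x|-R/3)$. Then $\|r_0\|_*\asymp1$, $r_0(0)=1$ and $f^+(r_0)=0$. On the circle $|x|=R/3$, the quantity $|Mx|-R/3$ takes every value in $[0,\mu R/3]$. Therefore

$$f^+(r_0\circ M)-f^+(r_0)\ge\tfrac12\min\{\tfrac18,\ \mu R/3,\ \kappa\}\gtrsim\min\{\mu R,\kappa\}. \tag{24}$$

Taking $\mu=1$, and noting that $0\le f^+(r)\le\kappa\|r\|_*/2$, shows that the nonlocality of $f^+$ is also of order $\kappa$.

**Step 3: Conjugation.** Put $f_w^\pm(r)=f^\pm(r\circ D_w)$. Since $\|r\circ D_w\|_*\asymp\|r\|_*$, these functionals have nonlocality of order $\kappa$. Moreover,

$$f_w^\pm(r\circ\hat g^{-1})=f^\pm\big((r\circ D_w)\circ M\big),\qquad M=D_w^{-1}\hat g^{-1}D_w.$$

By Lemma 1(b), (17), (23) and (24), the operators defined by $f_w^\pm$ satisfy (16) with $\eta=0$.

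Changing a functional by at most $\eta'\|r\|_*$ changes $E_A$ by at most $10\eta'$ and $\nu$ by at most $2\eta'$. It thus remains to approximate $f_w^\pm$ in this sense, to arbitrary accuracy, by networks with the stated properties.

**Step 4: A finite circuit.** Let $f$ be $f^-$ or $f^+$. Replace the integral in (15) by a Riemann sum. The error is at most the step size times $\|r\|_\infty$, because the integrand is monotone with values in $[0,\|r\|_\infty]$. Next, restrict each maximum and minimum to a fine finite subset of its compact index set. The error is an arbitrarily small multiple of $\|\nabla r\|_\infty$. For any $\eta'>0$, we obtain

$$\tilde f=\Gamma_k\circ\cdots\circ\Gamma_1\circ\Gamma_0,\qquad|\tilde f(r)-f(r)|\le\eta'\|r\|_*.$$

Each coordinate of $\Gamma_0$ is a linear combination of finitely many values $r(z_j)$, $|z_j|\le R/3$, with coefficients of total absolute value at most one. For $i\ge1$, each coordinate of $\Gamma_i$ is a convex combination of its inputs, the absolute value of an input, or the maximum or minimum of two inputs. These maps are $1$-Lipschitz in the maximum norm. With $z_+=\operatorname{ReLU}(z)$, the identities

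$$\begin{gathered}z=z_+-(-z)_+,\qquad|z|=z_++(-z)_+,\\ \max(z,z')=z'+(z-z')_+,\qquad\min(z,z')=z-(z-z')_+\end{gathered}$$

express $\Gamma_i$ as $W_i'\operatorname{ReLU}(W_i\,\cdot)$ for suitable matrices.

**Step 5: The network.** Let $\beta$ be a smooth radial probability density supported in $|y|\le b$, and put

$$\varphi_z(y)=h^2\beta(y+z)/\det D_w.$$

The filter $\varphi_z^{(B)}$ is nonnegative and supported within distance $3b/2$ of $-D_wBz$. Its sum over the grid tends to $1$ as $h\to0$.

In each orientation $B$, run the circuit with $r(z_j)$ replaced by $\varphi_{z_j}^{(B)}*r$. Follow every $\Gamma_i$, $i\ge1$, by channelwise convolution with $\varphi_0^{(B)}$. Finally, average over $B$. Merging the linear maps between consecutive ReLUs gives $k+1$ layers of the form (3), in which the intermediate filters vanish unless $A'=I$.

The receptive radius is at most $R/2+\frac32(k+1)b$, which is less than $R$ for small $b$. Since each $\Gamma_i$ is $1$-Lipschitz, the Lipschitz constant of the network is at most the $(k+1)$-st power of the largest filter sum. This is at most $2$ for small $h$. For the same reason, the output of every stage is bounded by $2\|r\|_\infty$ and is $2\|\nabla r\|_\infty$-Lipschitz in $x$.

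Each convolution therefore differs from the point evaluation it replaces by $O(b+o(1))\|r\|_*$ as $h\to0$. It follows that the output at the origin differs from

$$\frac1t\sum_{B\in S}\tilde f(r\circ D_wB)$$

by $O\big((k+1)(b+o(1))\big)\|r\|_*$. By rotation invariance of $f$, this average is within $O(\eta')\|r\|_*$ of $f(r\circ D_w)$. Choosing first $\eta'$, then $b$, and then $h$ gives any required accuracy.

Take the least odd $p$ with $C_d\ge2R$, so that (4) holds. As $h\to0$, the quantities $p^2F_l$, $G_l/F_l$, $H_l/F_l$ and $1/C_d$ stay bounded. Hence $K_1h^2\to0$, which completes the proof. $\blacksquare$

**Optimality of (14).** Suppose $d>0$, and put $M=T/\sqrt{\det T}$, whose singular values are $e^{\pm d/2}$. Define $\mathcal T$ by the functional $r\mapsto f^-(r\circ D_wM)$. Since $D_wM$ is a multiple of $D_{\hat w}$, this target commutes with every $\pi_{A,\hat w}$, and $\nu_{\mathcal T}\asymp\kappa$. By (23) and Steps 4 and 5, a network $\mathcal N^-$ with parameter $w$ fits $\mathcal T$ with $\eta+K_1h^2\lesssim d\kappa^2/R^2$. When $d\kappa/R^2$ is below an absolute constant, the assumptions of Corollary 2 hold, and the two sides of (14) are of the same order.
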